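\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ts}{\theta_\star}
\newcommand{\that}{\widehat\theta}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\COMP}{\mathrm{COMP}}
\newcommand{\MC}{\textup{MDL-COMP}}
\newcommand{\Ein}{\mathcal{E}_{\mathrm{in}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Description length bounds test error\\ in overparameterized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum description length (MDL) principle holds that a model which compresses the training labels will predict new ones. We prove a sharp form of this statement for linear regression with Gaussian covariates of any dimension and covariance. Fix any penalty, convex or not, and encode the labels with the associated luckiness normalized maximum likelihood code. Then, uniformly over predictors, the test mean squared error (MSE) is at most $e+o(1)$ times the entropy power of the description length. The bound uses only the training data, and the constant $e$ is optimal. For convex penalties we show more: vanishing redundancy per sample forces the excess risk to vanish, even for interpolators. This fails without convexity. Finally, we bound the test MSE of MDL-tuned ridge regression by the complexity MDL-COMP of Dwivedi, Singh, Yu and Wainwright, who posed the problem of finding such a bound. When the noise variance is also tuned by MDL, the constant $e$ improves to $1$, which is again optimal.
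\end{abstract}

\section{Introduction}

Occam's razor asserts that a short description of the data leads to good predictions. For a countable list of models this is a theorem, obtained from Kraft's inequality and a union bound \citep{BC91}. Overparameterized regression is far from that setting. The parameter is continuous, its dimension $d$ exceeds the sample size $n$, and the fitted model may interpolate the labels.

\citet{DSYW23} proposed to measure complexity in this regime with luckiness normalized maximum likelihood (LNML) codes. Their measure MDL-COMP is built from the smallest redundancy among the codes induced by ridge penalties. They proved that this redundancy controls the \emph{in-sample} error of an oracle ridge estimator. They also found in experiments that minimizing the codelength, a rule they call Prac-MDL-COMP, gives small \emph{test} error and avoids the double descent peak. They left open both an out-of-sample guarantee and an extension to other penalties, such as the $\ell_1$ norm (their Section~6.2).

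Behind both problems is a more basic question. Does the number of nats that an LNML code spends on the training labels say anything, by itself, about the test error? We show that it does, for every penalty.

\paragraph{Our contributions:}
White noise of variance $v$ costs $\frac n2\log(2\pi e v)$ nats on average. A description length $L$ therefore corresponds to a variance $N=e^{2L/n}/(2\pi e)$, its \emph{entropy power}. Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:occam}) is a non-asymptotic form of
\begin{equation}\label{eq:headline}
\text{test MSE}\ \le\ (e+o(1))\,N .
\end{equation}
It places no condition on the penalty, the dimension, the covariance or the signal. It holds for all parameter vectors at once, and so for the output of any algorithm.

For convex penalties, Theorem~\ref{thm:convex} bounds the \emph{excess} risk in terms of the redundancy. It covers the Lasso at every regularization level and every minimum-norm interpolator. Theorem~\ref{thm:ridge} treats ridge regression with data-driven tuning. With $s^2$ denoting the noise variance, it gives a fast rate for Prac-MDL-COMP. If the variance is tuned as well, it gives
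\[
\text{test MSE}\ \le\ (1+o(1))\,N\ \le\ (1+o(1))\,s^2e^{2\,\MC}.
\]
Proposition~\ref{prop:sharp} shows that the constants in both displays are optimal.

\paragraph{Organization:}
Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses double descent and open questions. All proofs are in the appendix.

\section{Background on description length and risk}\label{sec:background}

\subsection{Set-up}
We observe $n\ge3$ samples from the model
\begin{equation}\label{eq:model}
y=X\ts+\xi,\qquad \xi\sim\mathcal N(0,s^2I_n),
\end{equation}
where the rows of $X\in\R^{n\times d}$ are i.i.d.\ $\mathcal N(0,\Sigma)$ and independent of $\xi$. The quantities $\Sigma$, $\ts$ and $s\ge0$ are arbitrary and unknown. Thus \eqref{eq:model} covers every centered jointly Gaussian covariate and label. The test MSE and the residual sum of squares are
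\[
R(\theta)=s^2+(\theta-\ts)^\top\Sigma(\theta-\ts),\qquad \RSS(\theta)=\|y-X\theta\|^2 .
\]
Logarithms are natural, $\delta\in(0,1)$, and $c$ denotes a positive universal constant whose value may change.

\subsection{Luckiness normalized maximum likelihood}
An LNML code \citep[Chapter~11]{Gru07} is specified by a working variance $\sigma^2>0$, which need not equal $s^2$, and a penalty $f:\R^d\to[0,\infty]$ that is finite somewhere. Both are fixed before the data are seen. The code has density $q(y)=e^{-M(y)}/C(X)$, where
\[
M(y)=\inf_\theta\Big\{\frac{\|y-X\theta\|^2}{2\sigma^2}+f(\theta)\Big\},\qquad C(X)=\int_{\R^n}e^{-M(z)}\,dz .
\]
Its \emph{complexity} is $\COMP=\log C(X)-\frac n2\log(2\pi\sigma^2)$. Keeping a single $\theta$ in the infimum shows that $f(\theta)+\COMP\ge0$. A constraint $\theta\in K$ corresponds to $f=0$ on $K$ and $f=\infty$ elsewhere.

The \emph{description length} of the labels through $\theta$, and its entropy power, are
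\begin{equation}\label{eq:L}
L(\theta)=\frac{\RSS(\theta)}{2\sigma^2}+f(\theta)+\log C(X),\qquad N(\theta)=\frac{e^{2L(\theta)/n}}{2\pi e}.
\end{equation}
A penalized least squares estimator $\that$ minimizes $L$, and $L(\that)=-\log q(y)$. The \emph{pointwise redundancy} is $\Delta=\log(p_\star(y)/q(y))$, where $p_\star$ is the true density of $y$ given $X$.

\subsection{Known results}

\paragraph{Risk bounds from codes:}
The theory of \citet{BC91} has been extended to continuous penalties by \citet{CB14}, and to random designs by \citet{KT16} and \citet{TT24}. These works bound a R\'enyi divergence by the redundancy of a two-part code. The penalty must be large enough to pay for an inflated Kraft code on a discretization. \citet{GM19} bound excess risk by a Shtarkov integral, but in general that integral belongs to an auxiliary model built from the unknown distribution. \citet{MY18} use LNML codelengths to select penalties. \citet{ZS25} determine the worst-case error of two-part MDL in classification.

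\paragraph{Geometric complexities:}
For a constraint set, $e^{\COMP}$ is the Wills functional of the rescaled set of fitted values. \citet{Mou23} studies it in depth, and \citet{BRS24} use it to analyze least squares over bounded classes. For Gaussian data, \citet{KZSS21} and \citet{ZKSSS22} prove uniform bounds with sharp constants in terms of Gaussian width. Those bounds are not expressed through a codelength, and they can be tighter than Theorem~\ref{thm:main} when the complexity is small.

\paragraph{Marginal likelihood:}
For ridge penalties, $N(\that)$ minimized over $\sigma$ is the generalized maximum likelihood score of \citet{Wah85}. In the interpolation limit its logarithm is the interpolating information criterion of \citet{Hod23}, which has been linked to risk through PAC-Bayes bounds; see \citet{HH26}. To our knowledge, an inequality of the form \eqref{eq:headline} was not known even in these quadratic cases.

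\section{Main results}\label{sec:results}

\subsection{An Occam inequality for every penalty}

\begin{theorem}\label{thm:main}
For every penalty $f$ and every $\sigma>0$,
\begin{equation}\label{eq:mainE}
\E\,\sup_{\theta\in\R^d}\Big(1+\frac{R(\theta)}{\sigma^2}\Big)^{\frac{n-2}2}\exp\Big(-\frac{\RSS(\theta)}{2\sigma^2}-f(\theta)-\COMP\Big)\le 4n^2 .
\end{equation}
Hence, with probability at least $1-\delta$, all $\theta\in\R^d$ satisfy
\begin{equation}\label{eq:main}
\frac{n-2}2\log\Big(1+\frac{R(\theta)}{\sigma^2}\Big)\le\frac{\RSS(\theta)}{2\sigma^2}+f(\theta)+\COMP+\log\frac{4n^2}\delta .
\end{equation}
\end{theorem}
\noindent See Appendix~\ref{app:main} for the proof.

If $f$ satisfies Kraft's inequality on a countable set, then $\COMP\le0$, and \eqref{eq:main} without the term $\COMP$ follows from a union bound. The theorem says that the Shtarkov integral on the \emph{observed} design can replace the Kraft sum, at an additive cost that is only logarithmic. The right side of \eqref{eq:main} contains no unknown quantity, and any upper bound on $\COMP$ may be substituted. The penalty may be an $\ell_p$ quasi-norm, or the indicator of a bounded set of sparse vectors, low-rank matrices or outputs of a generative network.

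\begin{remark}\label{rem:noise}
The noise need not be Gaussian. Let $\xi$ be any vector independent of $X$, and put $s^2=\|\xi\|^2/n$ in the definition of $R$. Then \eqref{eq:main} holds with $n-4$ in place of $n-2$ and $cn^{5/2}$ in place of $4n^2$.
\end{remark}

\begin{corollary}\label{cor:occam}
With probability at least $1-\delta$, all $\theta$ with $R(\theta)\ge\sigma^2$ satisfy
\begin{equation}\label{eq:occam}
\log\frac{R(\theta)}{N(\theta)}\le 1-\frac{\RSS(\theta)}{nR(\theta)}+\frac2n\log\frac{7n^3R(\theta)}{\delta\sigma^2}.
\end{equation}
All other $\theta$ satisfy $R(\theta)\le eN(\theta)$.
\end{corollary}

By \eqref{eq:main}, the last term is $o(1)$ whenever $\log(N(\theta)/\sigma^2)$ and $\log(1/\delta)$ are $o(n)$. This condition can be checked from the data, and under it we obtain \eqref{eq:headline}. The factor between $R$ and $N$ moves from $1$ to $e$ as the training error falls from the test error to zero. To cover a list of $m$ codes, and thus the code selected by MDL, replace $\delta$ by $\delta/m$.

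\subsection{Redundancy bounds excess risk for convex penalties}

In this subsection and the next, $\Sigma\succ0$ and $s>0$. Let $f$ be closed and convex with bounded sublevel sets, and let $\that$ be the minimizer of least Euclidean norm. If $d\ge n$ and $f$ is finite, we also allow $\sigma=0$. In that case $M(y)=\min\{f(\theta):X\theta=y\}$, the estimator interpolates, and we set $\COMP=\log C(X)$. Define
\[
\kappa=\frac{R(\that)}{s^2},\qquad \Ein=\frac{\|X(\that-\ts)\|^2}{s^2},\qquad \epsilon_\delta=\log\frac{36(4+\COMP^2)}{\delta}.
\]

\begin{theorem}\label{thm:convex}
For every such code, the following hold.
\begin{enumerate}
\item[(a)] We have $\E\big[\kappa^{(n-2)/2}e^{-\Delta-\Ein/2}/(4+\COMP^2)\big]\le18$. If $f$ is a positive definite quadratic and $\sigma>0$, then $\E\big[\kappa^{(n-1)/2}e^{-\Delta-\Ein/2}\big]\le1$.
\item[(b)] With probability at least $1-\delta$,
\[
(n-2)\log\kappa-\Big(1-\frac1\kappa\Big)\Big(\sqrt{n+1}+\sqrt{2\log(2/\delta)}\Big)^2\le2\Delta+2\epsilon_\delta .
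\]
\item[(c)] If $\sigma=s$, then $R(\that)\le s^2\exp\big(\frac2{n-2}(f(\ts)+\COMP+\epsilon_\delta)\big)$ with probability at least $1-\delta$, and
\[
\E R(\that)\le s^2\big(\E\,e^{f(\ts)+\COMP}\big)^{2/(n-1)} .
\]
\end{enumerate}
\end{theorem}
\noindent See Appendix~\ref{app:convex} for the proof.

Part (a) says that $\log\kappa$ exceeds the normalized in-sample error $\Ein/n$ by at most about twice the redundancy per sample. If $\epsilon_\delta=o(n)$, part (b) reads
\[
\log\kappa+\frac1\kappa-1\le\frac{2\Delta}{n-2}+o(1).
\]
The left side vanishes only at $\kappa=1$. So a convex code that comes within $o(n)$ nats of the true distribution has a consistent estimator. For interpolators, near-optimal compression thus implies benign overfitting.

Part (c) is an oracle inequality. It needs no restricted eigenvalue condition and no lower bound on the strength of the penalty. For ridge penalties, $(f(\ts)+\COMP)/n$ is exactly the expression that \citet[Section~4.2]{DSYW23} minimize to bound MDL-COMP.

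\subsection{MDL-COMP bounds the test error of tuned ridge regression}

The penalty $f(\theta)=\lambda\|\theta\|^2/(2\sigma^2)$ gives the ridge estimator $\that_\lambda$ and the code $\mathcal N(0,\sigma^2S_\lambda^{-1})$, where $S_\lambda=\lambda(XX^\top+\lambda I)^{-1}$. For a fixed grid $\mathcal G\subset(0,\infty)$ of $m$ points, let
\[
\MC=\frac1n\min_{\lambda\in\mathcal G}\mathrm{KL}\big(\mathcal N(X\ts,s^2I)\,\big\|\,\mathcal N(0,s^2S_\lambda^{-1})\big).
\]
This is the one-parameter definition of \citet[Section~3.2]{DSYW23} for the linear kernel, restricted to the grid.

\begin{theorem}\label{thm:ridge}
Let $t=\log(4m/\delta)$.
\begin{enumerate}
\item[(a)] \textup{(Prac-MDL-COMP.)} Let $\widehat\lambda\in\mathcal G$ minimize the description length with $\sigma=s$. With probability at least $1-\delta$,
\[
R(\that_{\widehat\lambda})\le s^2\exp\Big(\frac{6n}{n-1}\Big(\sqrt{\MC}+4\sqrt{t/n}\Big)^2\Big).
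\]
\item[(b)] \textup{(Unknown variance.)} Let $\mathcal G=\{\lambda_0e^{j\gamma}:0\le j<m\}$ with $\gamma\in(0,1]$. Let $(\widehat\lambda,\widehat\sigma)$ minimize the description length over $\mathcal G\times(0,\infty)$, and let $\widehat N$ be the resulting entropy power. With probability at least $1-\delta$, if $\max\mathcal G\ge\|X\|_{\rm op}^2/\gamma$, then
\begin{equation}\label{eq:one}
\frac{s}{R(\that_{\widehat\lambda})^{1/2}}\ge e^{-2\gamma}\frac{s}{\widehat N^{1/2}}-\frac{c\,t}{\delta\sqrt{\gamma n}} .
\end{equation}
Consider any sequence of problems in which $\gamma\to0$, the condition on $\max\mathcal G$ holds with probability tending to one, and $e^{2\,\MC}\log^2(4m)=o_P(\gamma n)$. Then
\begin{equation}\label{eq:oneasy}
R(\that_{\widehat\lambda})\le(1+o_P(1))\,\widehat N\le(1+o_P(1))\,s^2e^{2\,\MC}.
\end{equation}
\end{enumerate}
\end{theorem}
\noindent See Appendix~\ref{app:ridge} for the proof.

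When $\MC+t/n$ is bounded, part (a) gives an excess risk of order $s^2(\MC+t/n)$. Neither part restricts the spectrum of $\Sigma$ or the ratio $d/n$, so both hold at the interpolation threshold. The ridge code is also the marginal likelihood under a Gaussian prior. Part (b) therefore shows that the maximized marginal likelihood bounds the test error for a fixed $\ts$, however poorly the prior describes it.

\subsection{Sharpness}

\begin{proposition}\label{prop:sharp}
In each of the following examples $\Sigma=I$, and limits are in probability as $n\to\infty$.
\begin{enumerate}
\item[(a)] For each $\tau\in(0,1)$ there are finite constraint sets for which $\RSS(\that)/(nR(\that))\to\tau$, and \eqref{eq:occam} is an equality up to $o(1)$. For another value of $\sigma$, \eqref{eq:main} is an equality up to $o(n)$.
\item[(b)] Let $\ts=0$, $s=1$ and $d/n\to\alpha>1$, and put $\kappa=\alpha/(\alpha-1)$. For a suitable ridge code with $\sigma^2=1/n$, the minimum $\ell_2$-norm interpolator has $R\to\kappa$ and
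$R/N\to\exp\big(1-\frac{\log\kappa}{\kappa-1}\big)$. The last limit tends to $e$ as $\alpha\downarrow1$.
\item[(c)] Let $s=1$, $\|\ts\|^2=b>0$, $d/n\to\infty$ and $d/b\in\mathcal G$. Then $R(\that_{\widehat\lambda})$, $\widehat N$ and $e^{2\,\MC}$ all tend to $1+b$.
\item[(d)] For $s=1$ and each $\sigma\in(0,1)$, there are finite constraint sets containing $\ts$ for which $\Delta\le o_P(n)$ but $R(\that)\to2-\sigma^2$. Thus Theorem~\ref{thm:convex}(b) fails without convexity.
\end{enumerate}
\end{proposition}
\noindent See Appendix~\ref{app:sharp} for the proof.

\section{Discussion}\label{sec:discussion}

For Gaussian covariates, the LNML description length bounds the test error at every level of overparameterization. The bound becomes sharper with structure, first for convex penalties and then for tuned ridge codes.

\subsection{Consequences for double descent}
\citet{DSYW23} suggested that double descent reflects a poor choice of estimator; \citet{CS26} give related evidence. Our results make one part of this precise. By \eqref{eq:headline}, the test error cannot diverge unless the entropy power diverges too. Proposition~\ref{prop:sharp}(b) shows the two diverging together.

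The peak is therefore visible in the training data, and MDL avoids it. Suppose that a list of $e^{o(n)}$ codes, each with $\sigma^2\ge e^{-o(n)}R(0)$, includes the white noise code of variance $(1+o(1))R(0)$. Then the selected estimator has test error at most $(e+o_P(1))R(0)$, for every $d$ and $\Sigma$. For tuned ridge regression $\widehat N\le(1+\gamma)\|y\|^2/n$, so under \eqref{eq:oneasy} it is asymptotically no worse than predicting zero. We do not prove that the test error curve is U-shaped.

\subsection{Future directions}
Some assumption on the covariates is needed. Let them be uniform on the standard basis with $d\gg n$, let $y=0$, and constrain $\theta$ to $\{0,1\}^d$. Then $\COMP\le n\log2$, yet some interpolator has test error near one, which violates \eqref{eq:main} for small $\sigma$. It is open which non-Gaussian designs, such as kernel feature maps, admit \eqref{eq:headline}. Our penalties may not depend on $X$, which excludes the multi-parameter oracle penalty of \citet{DSYW23}. Classification, and efficient computation of $\COMP$ for non-quadratic penalties, also remain to be treated.

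\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof adds one ghost observation. By rotation invariance, every direction in $\R^{n+1}$ can play the role of the ghost, and the normalizers for different directions are projections of a single function. The next lemma shows that these projections cannot all be small where the function is large. We write $d\omega$ for surface measure on the unit sphere $\mathbb S^n\subset\R^{n+1}$.

\begin{lemma}\label{lem:proj}
Let $F:\R^{n+1}\to[0,1]$ be lower semicontinuous. For $\omega\in\mathbb S^n$ let $V(\omega)=\int_{\omega^\perp}\sup_{t\in\R}F(z+t\omega)\,dz$, and suppose that $\inf V>0$. Then, for every $r>0$,
\[
r^n\int_{\mathbb S^n}\frac{F(r\omega)}{V(\omega)}\,d\omega\le4(n+1).
\]
\end{lemma}

Draw an independent pair $(x_0,y_0)$ from the model. Let $\rho^+(\theta)=(y_0-x_0^\top\theta,\;y-X\theta)\in\R^{n+1}$ and
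\[
F(z)=\sup_\theta\exp\Big(-\frac{\|z-\rho^+(\theta)\|^2}{2\sigma^2}-f(\theta)\Big).
\]
This is a supremum of functions that are continuous in $z$ and in the data, so it is lower semicontinuous in both. Keeping one $\theta$ with $f(\theta)<\infty$ shows that $\inf V>0$. For the basis vector $e_0$ of the ghost coordinate, the supremum over $t$ removes that coordinate, so $V(e_0)=C(X)$.

The augmented data matrix has i.i.d.\ centered Gaussian rows. Its law is invariant under rotations of $\R^{n+1}$, so the law of $F(r\omega)/V(\omega)$ does not depend on $\omega$. Taking expectations in Lemma~\ref{lem:proj} gives
\begin{equation}\label{eq:rot}
|\mathbb S^n|\,r^n\,\E\big[F(re_0)/C(X)\big]\le4(n+1).
\end{equation}

Put $w(\theta)=\exp(-\RSS(\theta)/(2\sigma^2)-f(\theta))$ and $b_\theta^2=\sigma^2+R(\theta)$. For each $\theta$, the ghost residual is $\mathcal N(0,R(\theta))$ and independent of $(X,y)$. Moving the supremum outside the expectation over the ghost gives
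\[
\E[F(re_0)\mid X,y]\ge\sup_\theta\,w(\theta)\,\frac{\sigma}{b_\theta}\,e^{-r^2/(2b_\theta^2)} .
\]
Insert this in \eqref{eq:rot} and integrate against the probability density $\sigma/r^2$ on $[\sigma,\infty)$. Moving the supremum outside once more, and substituting $r=b_\theta u$, we get
\[
\E\,\sup_\theta\frac{w(\theta)}{C(X)}\,\sigma^2b_\theta^{\,n-2}\,|\mathbb S^n|\int_{\sigma/b_\theta}^\infty u^{n-2}e^{-u^2/2}\,du\le4(n+1).
\]
We have $|\mathbb S^n|\int_0^\infty u^{n-2}e^{-u^2/2}du=(2\pi)^{(n+1)/2}/(n-1)$. At least half of this integral comes from $u\ge1\ge\sigma/b_\theta$, because $\mathbb P(\chi^2_{n-1}\ge1)\ge e^{-1/2}$. Since $C(X)=(2\pi\sigma^2)^{n/2}e^{\COMP}$, the left side of \eqref{eq:mainE} is at most $8(n^2-1)/\sqrt{2\pi}\le4n^2$. Markov's inequality gives \eqref{eq:main}. \qed

\subsubsection{Proof of Lemma~\ref{lem:proj}}
Let $\nu(d\omega)=r^nF(r\omega)V(\omega)^{-1}d\omega$. This is a finite measure, and we write $|\nu|$ for its mass. Orthogonal projection of the sphere $r\mathbb S^n$ onto $\omega^\perp$ is at most two-to-one, with Jacobian $|\ip{\omega}{\omega'}|$ at $r\omega'$. Hence
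\[
r^n\int F(r\omega')\,|\ip\omega{\omega'}|\,d\omega'\le2V(\omega).
\]
For every $\omega$ with $V(\omega)<\infty$, and so for $\nu$-almost every $\omega$, it follows that
\[
\int\mathbf 1\{V(\omega')\ge V(\omega)\}\,|\ip\omega{\omega'}|\,\nu(d\omega')\le2 .
\]
Integrate over $\nu(d\omega)$ and add the same bound with $\omega$ and $\omega'$ exchanged. This gives
\[
4|\nu|\ge\iint|\ip\omega{\omega'}|\,d\nu\,d\nu\ge\iint\ip\omega{\omega'}^2\,d\nu\,d\nu=\Big\|\int\omega\omega^\top d\nu\Big\|_F^2\ge\frac{|\nu|^2}{n+1},
\]
where the last step uses that the matrix has trace $|\nu|$. \qed

\subsubsection{Proof of Remark~\ref{rem:noise}}
Condition on $\xi$. If $s=0$, the theorem applies directly. Otherwise let $\xi'=\chi\xi/\sqrt n$, where $\chi^2\sim\chi_n^2$ is independent of $X$. An independent uniform rotation of the rows of $(X,\xi')$ produces the Gaussian model, and it changes neither $\RSS$ nor $\COMP$. So \eqref{eq:mainE} holds for the data with noise $\xi'$.

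Let $\eta=\min(1,\sigma/s)/\sqrt n$. The event $|\chi-\sqrt n|\le\eta$ has probability at least $c\eta$. On it, the new residual sum of squares is at most $(1+1/n)\RSS(\theta)+2\sigma^2$ for all $\theta$. Put $\Lambda=\log(1+R(\theta)/\sigma^2)$, and note that $1/\eta\le\sqrt n\,e^{\Lambda/2}$. Restrict \eqref{eq:mainE} to this event and apply Markov's inequality. With probability at least $1-\delta$, all $\theta$ satisfy
\[
\frac{n-3}2\Lambda\le\Big(1+\frac1n\Big)\frac{\RSS(\theta)}{2\sigma^2}+f(\theta)+\COMP+\log\frac{cn^{5/2}}\delta .
\]
If $\RSS(\theta)\le n\sigma^2\Lambda$, the claim follows. Otherwise it is trivial, as $f+\COMP\ge0$. \qed

\subsubsection{Proof of Corollary~\ref{cor:occam}}
Let $B$ be a Brownian motion in $\R^n$. At working variance $1/\beta$,
\[
e^{\COMP}=\E_B\sup_\theta\exp\big(\ip{B_\beta}{X\theta}-\beta\|X\theta\|^2/2-f(\theta)\big).
\]
This is the mean of a supremum of martingales, so it is nondecreasing in $\beta$. Apply \eqref{eq:main} at each $\beta_k=k/(n\sigma^2)$, $1\le k<n$, with $\delta/n$ in place of $\delta$. With probability at least $1-\delta$, for all $k$ and $\theta$,
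\[
\frac{n-2}2\log(1+\beta_kR(\theta))\le\frac{\beta_k}2\RSS(\theta)+f(\theta)+\COMP+\log\frac{4n^3}\delta .
\]
This also holds for $k=0$. Given $R=R(\theta)\ge\sigma^2$, take $k=\lfloor n(1-\sigma^2/R)\rfloor$. Then $\beta_k\le1/\sigma^2-1/R$ and $1+\beta_kR\ge(1-1/n)R/\sigma^2$. Since $\frac{n-2}2\log\frac n{n-1}\le\frac12$ and $4\sqrt e\le7$,
\[
\frac{n-2}2\log\frac R{\sigma^2}+\frac{\RSS(\theta)}{2R}\le\frac n2\log\frac{eN(\theta)}{\sigma^2}+\log\frac{7n^3}\delta ,
\]
which is \eqref{eq:occam}. The last claim holds because $f+\COMP\ge0$ implies $eN(\theta)\ge\sigma^2$. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

Replace $(X,y,\theta,\sigma)$ by $(X\Sigma^{-1/2},\,\xi/s,\,\Sigma^{1/2}(\theta-\ts)/s,\,\sigma/s)$ and transform $f$ accordingly. This preserves $\kappa$, $\Ein$ and $\Delta$, and multiplies $C(X)$ by a constant. We may therefore assume that $X$ and $y$ are independent and standard Gaussian, with $\ts=0$ and $\kappa=1+\|\that\|^2$. Write $Z=e^{\COMP}$. In parts (a) and (b) we use only that $Z$ is a fixed positive multiple of $C(X)$.

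We begin with the \emph{smooth case}, in which $\sigma>0$ and $h=\sigma^2f$ is $C^2$ and strongly convex. Here $f$ need not be nonnegative. The estimator $\theta$ and its residual $\rho=y-X\theta$ are characterized by $X^\top\rho=\nabla h(\theta)$. For $\theta\ne0$ and $\rho\ne0$, let $p_0(\theta,\rho)$ be the density of $X^\top\rho$ at $\nabla h(\theta)$. Let $\E_{\theta,\rho}$ denote expectation over $X$ given $X^\top\rho=\nabla h(\theta)$. With $P$ the orthogonal projection onto $\rho^\perp$, put
\[
D=\det(X^\top X+\nabla^2h(\theta)),\qquad u=\theta/\|\theta\|,\qquad a=PXu,\qquad X^\circ=X-au^\top .
\]

Part (i) of the next lemma is a Kac--Rice formula. \citet{AMS25} use such formulas for the asymptotics of empirical risk minimization, and \citet{KP26} use a related volume-weighted law for basis pursuit. Our use of it is to compare the true law with the law of the code.

\begin{lemma}\label{lem:KR}
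In the smooth case, the following hold.
\begin{enumerate}
\item[(i)] For every Borel $\Psi\ge0$,
\[
\E\int\Psi(X,y)\,dy=\iint p_0(\theta,\rho)\,\E_{\theta,\rho}\big[D\,\Psi(X,\rho+X\theta)\big]\,d\theta\,d\rho .
\]
\item[(ii)] Under $\E_{\theta,\rho}$, the vector $a$ is standard Gaussian on $\rho^\perp$ and independent of $X^\circ$.
\item[(iii)] For fixed $X^\circ$, $D$ is a finite sum of squares of affine functions of $a$. Moreover $Z=\int|\ell_w(a)|\,\pi(dw)$ for some affine functions $\ell_w$ and a positive measure $\pi$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:avg}
Let $a$ be standard Gaussian, and let $D$ and $Z$ have the forms in Lemma~\ref{lem:KR}(iii), with $0<Z<\infty$. Let $\Phi(z)=1/(z(4+\log^2z))$. For every $\kappa\ge1$,
\[
\E\big[D(a/\sqrt\kappa)\,\Phi(Z(a/\sqrt\kappa))\big]\le18\sqrt\kappa\;\E\big[D(a)/Z(a)\big].
\]
\end{lemma}

We also use two elementary facts about a standard Gaussian $a$ in dimension $n-1$. For $G\ge0$ and $\kappa\ge1$,
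\begin{equation}\label{eq:tilt}
\E\big[e^{-(\kappa-1)\|a\|^2/2}G(a)\big]=\kappa^{-(n-1)/2}\,\E\,G(a/\sqrt\kappa).
\end{equation}
If $G$ is convex, then $t\mapsto\E G(ta)$ is convex and even, and so
\begin{equation}\label{eq:mono}
\E\,G(a/\sqrt\kappa)\ \text{is nonincreasing in }\kappa .
\end{equation}
Both $D$ and $\sqrt D$ are convex in $a$, by Lemma~\ref{lem:KR}(iii).

\paragraph{Proof of part (a) in the smooth case:}
The factor $e^{-\Delta}$ changes the density of $y$ to $e^{-M}/C(X)$, and $M$ is a function of $(\theta,\rho)$. Also $Py=PX\theta=\|\theta\|a$. Lemma~\ref{lem:KR}(i) therefore provides a measure $\mu(d\theta,d\rho)$, proportional to $p_0e^{-M}d\theta\,d\rho$, such that for every $W=W(X)\ge0$ and every $k$,
\begin{align}
\E\big[\kappa^{k}e^{-\Delta-\|Py\|^2/2}\,W\big]&=\int\kappa^k\,\E_{\theta,\rho}\big[e^{-(\kappa-1)\|a\|^2/2}\,WD/Z\big]\,d\mu,\label{eq:rep1}\\
\E W&=\int\E_{\theta,\rho}[WD/Z]\,d\mu.\label{eq:rep2}
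\end{align}
Take $W=1/(4+\log^2Z)$ and $k=(n-2)/2$. By \eqref{eq:tilt} and Lemma~\ref{lem:avg}, applied for fixed $X^\circ$, the integrand in \eqref{eq:rep1} is at most $18\,\E_{\theta,\rho}[D/Z]$. Now \eqref{eq:rep2} with $W=1$ yields
\begin{equation}\label{eq:strong}
\E\big[\kappa^{(n-2)/2}e^{-\Delta-\|Py\|^2/2}/(4+\log^2Z)\big]\le18 .
\end{equation}
The first claim follows since $\|Py\|^2\le\|X\that\|^2=\Ein$. For quadratic $f$, a Gaussian integral shows that $Z$ is a constant multiple of $\sqrt D$, and hence so is $D/Z$. Taking $W=1$ and $k=(n-1)/2$, and using \eqref{eq:tilt}, \eqref{eq:mono} and \eqref{eq:rep2}, gives the second claim.

\paragraph{Proof of part (b) in the smooth case:}
We have
\begin{equation}\label{eq:T}
\|y\|^2=T^2+(\kappa-1)\|a\|^2,\qquad T=\frac{\ip y\rho}{\|\rho\|}=\|\rho\|+\frac{\ip{\nabla h(\theta)}\theta}{\|\rho\|},
\end{equation}
and $T$ depends only on $(\theta,\rho)$. By Lemma~\ref{lem:KR}(i) and (ii), the true conditional density of $a$ given $(\theta,\rho,X^\circ)$ is proportional to $D(a)e^{-\kappa\|a\|^2/2}$. The average of $D$ over the sphere of radius $r$ is $c_0+c_1r^2$, with $c_0,c_1\ge0$. So $\kappa\|a\|^2$ is a mixture of $\chi^2_{n-1}$ and $\chi^2_{n+1}$. Thus, with probability at least $1-\delta/2$,
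\[
\|Py\|^2=(\kappa-1)\|a\|^2\le(1-1/\kappa)\big(\sqrt{n+1}+\sqrt{2\log(2/\delta)}\big)^2 .
\]
Combine this with Markov's inequality for \eqref{eq:strong} at level $\delta/2$.

\paragraph{Proof of part (c) in the smooth case:}
Here $\sigma=1$. Optimality of $\that$ and convexity of $f$ give $M(y)+\|X\that\|^2/2\le\|y\|^2/2+f(\ts)$. Equivalently,
\[
\Delta+\Ein/2\le f(\ts)+\COMP .
\]
The probability bound now follows from part (a). Next take $W=Z$ and $k=(n-1)/2$ in \eqref{eq:rep1}. By \eqref{eq:tilt}, \eqref{eq:mono} and \eqref{eq:rep2}, we get $\E[\kappa^{(n-1)/2}e^{-\Delta-\Ein/2}Z]\le\E Z$. Hence $\E\kappa^{(n-1)/2}\le e^{f(\ts)}\E Z$, and Jensen's inequality completes the proof.

\paragraph{Removing smoothness:}
Suppose that $\that$, $M(y)$ and $C(X)$ converge almost surely along a sequence of codes. Then the bounds pass to the limit by Fatou's lemma, with $Z/C(X)$ held fixed. For the last bound in (c) we also need $f(\ts)$ and $\E Z$ to converge. We take three such limits. Let $J\ge0$ be the squared Euclidean norm in the original coordinates, which is strongly convex.

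First let $\sigma>0$, and consider the penalty $f+\varepsilon J$. Write $f=\sup_j\ell_j$, with $\ell_1=0,\ell_2,\dots$ affine, and put $f_k=k^{-1}\log(k^{-1}\sum_{j\le k}e^{k\ell_j})$. Then $f_k$ is smooth and convex, and $-1\le f_k\le f$. Also $\liminf f_k(\theta_k)\ge f(\theta)$ whenever $\theta_k\to\theta$. So the minimizers and minima for $f_k+\varepsilon J$ converge to those for $f+\varepsilon J$. Both $C(X)$ and $\E Z$ converge by domination, using the penalty $\varepsilon J-1$.

Second, for the case $\sigma=0$, let $\sigma\downarrow0$ with the penalty $f+\varepsilon J$. Since $X$ has full row rank, the minimizers and minima converge to the constrained ones, and $C(X)$ converges by domination.

Third, let $\varepsilon\downarrow0$. The minimizers converge to the minimizer with smallest $J$, while $M$, $C(X)$ and $\E Z$ converge monotonically. The limit $C(X)$ is finite because $f$ grows at least linearly. \qed

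\subsubsection{Proof of Lemma~\ref{lem:KR}}
(i) Consider the map $(X,\theta,\rho)\mapsto(X,g,y)$, where $g=\nabla h(\theta)-X^\top\rho$ and $y=\rho+X\theta$. It is a bijection, since $\theta$ is recovered as the unique minimizer of $\|y-X\theta\|^2/2+h(\theta)-\ip g\theta$. Its Jacobian is
\[
\det\begin{pmatrix}\nabla^2h(\theta)&-X^\top\\X&I\end{pmatrix}=D>0,
\]
so it is a $C^1$ diffeomorphism. Let $\psi(X,\theta,\rho)$ be continuous, with compact support in $\{\rho\ne0\}$. Push the measure $\psi D\,\mathbb P(dX)\,d\theta\,d\rho$ forward to the variable $g$. By the change of variables, its density is $\E\int\psi\,dy$, with $(\theta,\rho)$ viewed as a function of $(X,g,y)$. By conditioning on $X^\top\rho$, its density is also
\[
\iint\varphi_\rho(\nabla h(\theta)-g)\;\E\big[\psi D\mid X^\top\rho=\nabla h(\theta)-g\big]\,d\theta\,d\rho,
\]
where $\varphi_\rho$ is the density of $\mathcal N(0,\|\rho\|^2I_d)$. Both expressions are continuous in $g$, so they agree at $g=0$. This identifies two Radon measures on $\{\rho\ne0\}$, and the identity extends to Borel functions. Finally, $\rho=0$ forces $y=X\arg\min h$, which is a null set.

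(ii) The conditional law of $X$ is that of $\rho\nabla h(\theta)^\top/\|\rho\|^2+PG$, where $G$ is a standard Gaussian matrix. Then $a=PGu$, which is independent of $PG(I-uu^\top)$.

(iii) By the Cauchy--Binet formula, $D$ is the sum of the squared $d\times d$ minors of $X$ stacked on $(\nabla^2h(\theta))^{1/2}$. Each minor is affine in $a$, because $au^\top$ has rank one.

For $Z$, write $C(X)=\int e^{-t}\,\mathrm{vol}\{M\le t\}\,dt$. For $t>\min f$, define the convex body
\[
K_t=\big\{(\rho'+X^\circ\theta',\ \ip u{\theta'}):\ \|\rho'\|^2/(2\sigma^2)+f(\theta')\le t\big\}\subset\R^{n+1}.
\]
It does not depend on $a$, and $\{M\le t\}$ is its image under $(z,\zeta)\mapsto z+\zeta a$. This map covers almost every point of the image twice from $\partial K_t$. Its Jacobian on $\partial K_t$ is $|\ip{\mathbf n}{(-a,1)}|$, where $\mathbf n$ is the unit normal. Hence
\[
\mathrm{vol}\{M\le t\}=\frac12\int_{\partial K_t}|\ip{\mathbf n}{(-a,1)}|,
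\]
which is Cauchy's projection formula \citep{Sch14}. Integrating over $t$ gives the claim. \qed

\subsubsection{Proof of Lemma~\ref{lem:avg}}
By linearity we may take $D=\ell^2$ with $\ell$ affine. Put $\|\ell\|_\kappa^2=\E\,\ell(a/\sqrt\kappa)^2=\ell(0)^2+\|\nabla\ell\|^2/\kappa$, so that $\|\ell\|_\kappa\le\|\ell\|_1\le\sqrt\kappa\|\ell\|_\kappa$. Let $\bar z=\int\|\ell_w\|_\kappa\,\pi(dw)$, which is finite because $Z$ is. Then $\E Z(a)\le\sqrt\kappa\,\bar z$.

Any Gaussian variable $U$ has $\E U^4\le3(\E U^2)^2$, and hence $(\E|U|)^2\ge\E U^2/3$ by H\"older's inequality. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:low}
\E\frac{\ell(a)^2}{Z(a)}\ge\frac{(\E|\ell(a)|)^2}{\E Z(a)}\ge\frac{\|\ell\|_\kappa^2}{3\sqrt\kappa\,\bar z}.
\end{equation}

The function $\Phi$ is convex. Indeed, with $\psi(x)=1/(4+x^2)$, we have $z^3\Phi''(z)=(\psi''-3\psi'+2\psi)(\log z)$, while $|\psi'|\le\psi/2$ and $\psi''\ge-\psi/2$. Also $\Phi(z)\le1/(4z)$ and $\int_0^\infty\Phi=\pi/2$.

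Now $Z(a/\sqrt\kappa)$ is an average, under the probability measure $\|\ell_w\|_\kappa\pi(dw)/\bar z$, of variables $\bar z|U_w|$ with $U_w$ Gaussian and $\E U_w^2=1$. By Jensen's inequality and \eqref{eq:low}, it suffices to show that
\begin{equation}\label{eq:UV}
\E\big[Y^2\,\Phi(\bar z|U|)\big]\le6/\bar z
\end{equation}
for jointly Gaussian $U,Y$ with $\E U^2=\E Y^2=1$.

The event $|U|\ge1/2$ contributes at most $1/(2\bar z)$. Its complement is empty unless $U=\mu+\tau g$, with $g$ standard normal, $\tau>0$ and $\mu^2+\tau^2=1$. In that case $\E[Y^2\mid g]\le1+g^2$. On $\{|U|<1/2\}$,
\[
1=\|(U-\tau g,\tau)\|\le\tfrac12+\tau\sqrt{1+g^2},
\]
so $1/\tau\le2\sqrt{1+g^2}$. The density of $U$ weighted by $1+g^2$ is therefore at most $2(1+g^2)^{3/2}e^{-g^2/2}/\sqrt{2\pi}\le1.6$ there. This event contributes at most $1.6\pi/\bar z$, and \eqref{eq:UV} follows. \qed

\subsection{Proof of Theorem~\ref{thm:ridge}}\label{app:ridge}

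Rescale so that $s=1$. We use the following inequality \citep{Bec09}. If the $g_i$ are independent standard normal variables, then with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:quad}
\sum_i\big(a_i(g_i^2-1)+b_ig_i\big)\le2\Big(t\sum_i(a_i^2+b_i^2/2)\Big)^{1/2}+2t\max_i(a_i)_+ .
\end{equation}
Given $X$, we work in an eigenbasis of $XX^\top$. We write $\mu=X\ts$, and $1-\eta_i$ for the eigenvalues of $S_\lambda$.

\subsubsection{Proof of part (a)}
Let $K_\lambda$ be the KL divergence at $\lambda$, and $K_\star=n\cdot\MC$. Direct calculation gives
\begin{align*}
K_\lambda&=\tfrac12\sum_i\big[(1-\eta_i)\mu_i^2-\eta_i-\log(1-\eta_i)\big]\ge\sum_i\big[(1-\eta_i)\mu_i^2/2+\eta_i^2/4\big],\\
\Delta_\lambda-K_\lambda&=\sum_i\big[(1-\eta_i)\mu_i\xi_i-\eta_i(\xi_i^2-1)/2\big],\qquad \Ein=\sum_i\big(\eta_i\xi_i-(1-\eta_i)\mu_i\big)^2 .
\end{align*}
In particular $\E[\Ein\mid X]\le4K_\lambda$, and $\sqrt{\Ein}$ is $1$-Lipschitz in $\xi$. Apply \eqref{eq:quad} twice, Gaussian concentration once, and Markov's inequality to the quadratic case of Theorem~\ref{thm:convex}(a). With probability at least $1-4me^{-t}=1-\delta$, all $\lambda\in\mathcal G$ satisfy
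\begin{equation}\label{eq:three}
|\Delta_\lambda-K_\lambda|\le2\sqrt{tK_\lambda}+t,\qquad \sqrt{\Ein}\le2\sqrt{K_\lambda}+\sqrt{2t},\qquad \frac{n-1}2\log\kappa\le\Delta_\lambda+\frac{\Ein}2+t .
\end{equation}
Since $\widehat\lambda$ minimizes $\Delta_\lambda$, we have $\Delta_{\widehat\lambda}\le(\sqrt{K_\star}+\sqrt t)^2$. The first bound in \eqref{eq:three} also gives $(\sqrt{K_{\widehat\lambda}}-\sqrt t)^2\le\Delta_{\widehat\lambda}+2t$, whence $\sqrt{K_{\widehat\lambda}}\le\sqrt{K_\star}+(2+\sqrt2)\sqrt t$. Therefore, at $\widehat\lambda$,
\[
\frac{n-1}2\log\kappa\le(\sqrt{K_\star}+\sqrt t)^2+2(\sqrt{K_\star}+4.2\sqrt t)^2+t\le3(\sqrt{K_\star}+4\sqrt t)^2 ,
\]
as claimed. \qed

\subsubsection{Proof of part (b)}
For $\lambda\in\mathcal G$, write $S=S_\lambda$, $\rho=Sy$ and $T=\ip\xi\rho/\|\rho\|$. We claim that, under the condition on $\max\mathcal G$,
\begin{equation}\label{eq:c1}
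\frac{\tr S}{\|\rho\|}\ge e^{-\gamma}\sqrt{n/\widehat N}\qquad\text{at }\lambda=\widehat\lambda .
\end{equation}
We also claim that, with probability at least $1-\delta$, all $\lambda\in\mathcal G$ satisfy
\begin{align}
T&\ge\tr S/\|\rho\|-ct/\delta,\label{eq:c2}\\
T^2&\le(1+\gamma)(n/\kappa+1+2t/\gamma).\label{eq:c3}
\end{align}
Chaining the three claims gives \eqref{eq:one}. Claims \eqref{eq:c2} and \eqref{eq:c3} amount to a one-sided consistency bound for generalized cross-validation; compare \citet{PWRT21} and \citet{Bel23}.

The choice $\sigma=1$ is available, so $\log\widehat N\le2\Delta_\lambda/n+\|\xi\|^2/n-1$ for each $\lambda\in\mathcal G$. By \eqref{eq:quad} at the minimizer of $K_\lambda$, this is at most $2\,\MC+o_P(1)$ under the stated conditions. The last term of \eqref{eq:one} is then negligible relative to $\widehat N^{-1/2}$, and \eqref{eq:oneasy} follows.

\paragraph{Proof of claim \eqref{eq:c1}:}
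Minimizing over $\sigma$ gives the entropy power $N_\lambda=y^\top Sy/(n\det(S)^{1/n})$. Put $A_\lambda=\tr S/n$ and $B_\lambda=y^\top S^2y/y^\top Sy$. From $dS/d\log\lambda=S-S^2$ we obtain
\[
\frac{d\log N_\lambda}{d\log\lambda}=A_\lambda-B_\lambda .
\]
Suppose that $\widehat\lambda<\max\mathcal G$. Then $N_{\widehat\lambda}\le N_{e^\gamma\widehat\lambda}$, so $B_{\lambda'}\le A_{\lambda'}$ for some $\lambda'\in[\widehat\lambda,e^\gamma\widehat\lambda]$. The matrices $S_\lambda$ commute, and $S_{\widehat\lambda}\preceq S_{\lambda'}\preceq e^\gamma S_{\widehat\lambda}$. Hence $B_{\widehat\lambda}\le e^{2\gamma}A_{\widehat\lambda}$. If instead $\widehat\lambda=\max\mathcal G$, the same bound holds because $B_{\widehat\lambda}\le1\le(1+\gamma)A_{\widehat\lambda}$. By the inequality of arithmetic and geometric means,
\[
\|\rho\|^2=B_{\widehat\lambda}\,n\widehat N\det(S)^{1/n}\le e^{2\gamma}n\widehat NA_{\widehat\lambda}^2,
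\]
which is \eqref{eq:c1}.

\paragraph{Proof of claim \eqref{eq:c2}:}
Condition on $X$, and let $V^2=\E\|\rho\|^2=\tr S^2+\|S\mu\|^2$. By \eqref{eq:quad}, we have $\ip\xi\rho\ge\tr S-2V\sqrt t$ with probability at least $1-e^{-t}$. The norm $\|\rho\|$ is $\|S\|_{\rm op}$-Lipschitz in $\xi$. The Poincar\'e inequality and Gaussian concentration give $V\le\|\rho\|+\|S\|_{\rm op}(1+\sqrt{2t})$ with the same probability.

Let $y_{\min}$ be the coordinate of $y$ along a bottom eigenvector of $XX^\top$. Then $\|\rho\|\ge\|S\|_{\rm op}|y_{\min}|$ for every $\lambda$, and $|y_{\min}|\ge\delta/4$ with probability at least $1-\delta/4$. On these events $V\le c\sqrt t\,\|\rho\|/\delta$. So \eqref{eq:c2} holds on the whole grid, except with probability $3\delta/4$.

\paragraph{Proof of claim \eqref{eq:c3}:}
Fix $\lambda$ and use the normalization of Appendix~\ref{app:convex}, in which $T$ is given by \eqref{eq:T}. Let $p_v$ be the density of $(\that,\rho)$ when $y\sim\mathcal N(0,vI)$, for $v>0$. By Lemma~\ref{lem:KR} and \eqref{eq:tilt},
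\[
p_v(\theta,\rho)=\frac{p_0(\theta,\rho)\,e^{-T^2/(2v)}}{(2\pi)^{n/2}\,v^{1/2}\,(v+\|\theta\|^2)^{(n-1)/2}}\;\E_{\theta,\rho}\,D\Big(\frac a{\sqrt{1+\|\theta\|^2/v}}\Big).
\]
The last factor is nondecreasing in $v$, by \eqref{eq:mono}. Therefore
\[
\frac{p_{1+\gamma}}{p_1}\ge(1+\gamma)^{-\frac12}\Big(1+\frac\gamma\kappa\Big)^{-\frac{n-1}2}e^{\frac{\gamma T^2}{2(1+\gamma)}}\ge\exp\Big(\frac\gamma2\Big(\frac{T^2}{1+\gamma}-\frac n\kappa-1\Big)\Big).
\]
The ratio has mean one under $p_1$. By Markov's inequality, \eqref{eq:c3} holds on the whole grid, except with probability $me^{-t}=\delta/4$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

For a finite constraint set $K$ we have $\COMP\le\log|K|$.

(a) Let $\ts=0$ and $s=0$. Let $K$ consist of $\lceil e^{n\ell}\rceil$ orthonormal vectors, where $2\ell=\tau-1-\log\tau$. Each has $R=1$, and their residual sums of squares are independent $\chi_n^2$ variables. By Cram\'er's theorem, $\RSS(\that)/n\to\tau$. For $\sigma^2=\tau$ we get $\log N(\that)\le\log\tau+2\ell+o_P(1)=\tau-1+o_P(1)$, which matches \eqref{eq:occam}. For $\sigma^2=\tau/(1-\tau)$, multiply \eqref{eq:main} by $2/n$. The left side tends to $-\log\tau$, and the right side is at most $1-\tau+2\ell+o_P(1)=-\log\tau+o_P(1)$.

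(b) Take $f(\theta)=d\|\theta\|^2/(2\kappa)$, so that $C(X)=(2\pi)^{n/2}\det(\sigma^2I+\kappa XX^\top/d)^{1/2}$. The interpolator has $\|\theta\|^2=y^\top(XX^\top)^{-1}y$, a ratio of independent $\chi^2_n$ and $\chi^2_{d-n+1}$ variables. Hence $R\to\kappa$ and $f(\theta)/n\to1/2$. Next, $\det(XX^\top)$ is a product of independent $\chi_k^2$ variables with $d-n<k\le d$, so
\[
\frac1n\log\det\frac{XX^\top}d\to\alpha\int_{1/\kappa}^1\log x\,dx=-1+\frac{\log\kappa}{\kappa-1}.
\]
The smallest eigenvalue of $XX^\top/d$ stays bounded away from zero, so the term $\sigma^2I$ is negligible. Thus $\log N\to\log\kappa-1+\frac{\log\kappa}{\kappa-1}$.

(c) Here $XX^\top/d\to I$ in operator norm. So $S_\lambda=\beta(I+o_P(1))$ uniformly in $\lambda$, where $\beta=\lambda/(\lambda+d)$. It follows that $\widehat N=(1+o_P(1))\|y\|^2/n\to1+b$. Also $\sup_\lambda\|\that_\lambda\|^2=O_P(n/d)$, so $R\to1+b$. Finally, $2K_\lambda/n=\beta(1+b)-1-\log\beta+o_P(1)$. The main term has minimum $\log(1+b)$, attained at $\lambda=d/b$.

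(d) Let $\ts=0$. Let $K$ consist of $0$ and $\lceil\sigma^{-n}\rceil$ orthogonal vectors of squared norm $1-\sigma^2$. Their images under $X$ form Shannon's random codebook for a standard Gaussian source at distortion $\sigma^2$. The nearest codeword has $\RSS/n\to\sigma^2$ \citep[see][]{DK02}. It therefore beats $\theta=0$, and $R(\that)\to2-\sigma^2$. On the other hand,
\[
L(\that)\le\frac n2+n\log\frac1\sigma+\frac n2\log(2\pi\sigma^2)+o_P(n)=\frac n2\log(2\pi e)+o_P(n),
\]
so $\Delta\le o_P(n)$. \qed

\end{document}
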